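\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill \rule{0.6em}{0.6em}\\}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Source Compression with an Entangled Helper:\\ Bounds on the Advantage for Classical Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider lossless compression of a finite classical source with a helper who observes classical side information and shares unlimited entanglement with the decoder. We prove that a fraction $1-\epsilon$ of the compression gain of any such code can be obtained without entanglement, at $K$ times the helper's rate. For fixed $\epsilon$, the factor is $K=O(\log^2(e/p_{\min}))$, where $p_{\min}$ is the smallest probability of a source letter. If the likelihood ratio between the source and the side information is bounded, $K$ is a constant independent of both alphabets. Both bounds hold at every rate and for entanglement of any finite dimension. They follow from a theorem that lifts classical strong data processing inequalities to quantum auxiliary systems. We do not decide whether the assisted and unassisted regions are equal.
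\end{abstract}

\section{Introduction}

A memoryless source $X$ can be compressed to its entropy $H(X)$ \cite{Shannon}, and to $H(X|Y)$ if the decoder sees a correlated source $Y$ \cite{SW}. In the helper problem, $Y$ is seen by a third party who describes it to the decoder at a limited rate $R_2$. Wyner \cite{Wyner} and Ahlswede and K\"orner \cite{AK} proved that the compression rate $R_1$ is then achievable exactly when
\begin{equation}\label{eq:WAK}
R_1\ge H(X)-F(R_2),
\end{equation}
where
\begin{equation}\label{eq:F}
F(R):=\max_{P_{U|Y}}\{I(X;U): I(Y;U)\le R\}.
\end{equation}
We call $H(X)-R_1$ the \emph{gain} of a code.

Devetak and Winter \cite{DW} treated a decoder with quantum side information. Hsieh and Watanabe \cite{HW15} gave the quantum system to a helper with a classical link, and found a single-letter region. They later allowed the helper to share entanglement with the decoder \cite{HW16}. The variable $U$ is then replaced by a quantum system $C$, and the region is described by the quantum information bottleneck function \cite{DHW}. This function is hard to evaluate because the dimension of $C$ is unrestricted. For some quantum sources no finite dimension attains it \cite{Wolff}.

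A helper can therefore be quantum in two ways, through its data or through its link. We ask how much the link alone is worth when the data $Y$ is classical. The decoder may postpone its measurement until it has read the compressed source, and in one-way communication complexity this freedom gives exponential savings \cite{GKKRW}.

The existing results on auxiliary systems do not answer the question. For a difference $I(X;C)-I(X';C)$, where $X$ and $X'$ are noisy observations of $Y$, quantum auxiliaries beat classical ones \cite{BG}. Stav \cite{Stav} showed that a classical bit is optimal when $Y$ is binary, but that no dimension suffices for all such problems when $Y$ is ternary. For the bottleneck itself, a quantum memory can beat a classical memory of the same size \cite{HY}. Section VI of \cite{DHW} quotes \cite{GS} for the statement that an unrestricted classical auxiliary is optimal for every classical source. We know of no complete proof of this statement for general alphabets, and we treat it as a conjecture. It cannot be proved by measuring $C$, which may destroy almost all of $I(X;C)$.

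In this paper we bound the advantage for every finite classical source and every rate. Any entanglement-assisted code can be replaced by a classical code that keeps a fraction $1-\epsilon$ of the gain and uses $K$ times the helper's rate (Theorem~\ref{thm:main}). For fixed $\epsilon$, we have $K=O(\log^2(e/p_{\min}))$, where $p_{\min}$ is the smallest probability of a letter of $X$. We also have $K=O(\Lambda)$, where $\Lambda$ is the largest likelihood ratio $P_{X|Y}/P_X$. The main step is a strong data processing inequality for quantum auxiliaries, deduced from the classical one (Theorem~\ref{thm:lift}).

A natural way to imitate $C$ is to send independent samples from $P_{X|Y}$ until $C$ has little to add, in the spirit of \cite{Aaronson,BH}. This multiplies the rate by about $I(X;Y)/(\epsilon I(X;C))$, which is unbounded. We instead sample from a sequence of coarse posteriors, so that the cost of a sample is itself controlled by the classical inequality. Our alphabet-free bound is related to Talagrand's subgaussian comparison theorem \cite{Talagrand,vanHandel}, and it uses an area identity from Zadik's proof of the majorizing measure theorem \cite{Zadik}. The comparison of relative entropy with quadratic forms follows Gao and Rouz\'e \cite{GR}.

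\emph{Notations.} Logarithms are natural, and quantum systems are finite-dimensional. The pair $(X,Y)$ takes values in a finite set $\cX\times\cY$. Both marginals have full support, and $p$ is the law of $X$. A \emph{quantum auxiliary} $C$ is a system prepared in a state $\sigma_y$ when $Y=y$. We put $\rho=\E\sigma_Y$ and restrict $C$ to the support of $\rho$. A \emph{classical auxiliary} is drawn from $Y$ and any earlier classical auxiliaries, independently of $X$ and $C$. For a classical variable $A$ we write $\sigma_a=\E[\sigma_Y|A=a]$, so that $I(A;C)=\E D(\sigma_A\|\rho)$. For a classical auxiliary $U$, including $U=Y$, we write
\[
f_u(x)=P_{X|U}(x|u)/p(x).
\]

Section~\ref{sec:main} defines the coding problem, states the results and proves them. Section~\ref{sec:end} lists what remains open.

\section{Classical Source Compression with an Entangled Helper}\label{sec:main}

Alice observes $X^n$ and Bob, the helper, observes $Y^n$, where the pairs $(X_t,Y_t)$ are independent with law $P_{XY}$. Charlie must recover $X^n$. An \emph{assisted code} of length $n$ has four parts:
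\begin{itemize}
\item a state on $T_BT_C$, of any finite dimension and independent of the source, with $T_B$ held by Bob and $T_C$ by Charlie;
\item Alice's encoder, which maps $X^n$ to a message $M\in\cM$;
\item Bob's measurement of $T_B$, which depends on $Y^n$ and has outcome $L\in\cL$;
\item Charlie's measurement of $T_C$, which depends on $(M,L)$ and has outcome $\widehat X^n$.
\end{itemize}
The pair $(R_1,R_2)$ is \emph{achievable with entanglement} if there are such codes with $\Pr\{\widehat X^n\ne X^n\}\to0$, $\limsup\frac1n\log|\cM|\le R_1$ and $\limsup\frac1n\log|\cL|\le R_2$. By teleportation, this also covers a helper who sends quantum systems at rate $R_2/2$.

Put
\[
\Lambda=\max_{x,y}f_y(x),\qquad \nu=\min\{|\cX|,\,1+\log|\cY|\},
\]
and, for $\Gamma\ge1$,
\begin{equation}\label{eq:kappa}
\kappa(\Gamma)=\min\{128\,\Gamma,\ 24000\log(e\Gamma)\log(e\Gamma\nu)\}.
\end{equation}
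We have not optimised the constants.

\begin{theorem}\label{thm:main}
Let $P_{XY}$ be a finite classical source, let $0<\epsilon<1$, and set
\[
K=\frac2\epsilon\,\kappa\!\left(\frac{16\Lambda}{\epsilon^2}\right).
\]
Every quantum auxiliary $C$ satisfies
\begin{equation}\label{eq:single}
(1-\epsilon)\,I(X;C)\le F\big(K\,I(Y;C)\big).
\end{equation}
If $S\ge0$ and $(H(X)-S,R_2)$ is achievable with entanglement, then
\[
\big(H(X)-(1-\epsilon)S,\ KR_2\big)
\]
is achievable by a classical code.
\end{theorem}

Both $\Lambda$ and $\nu$ are at most $1/p_{\min}$, which gives the polylogarithmic bound stated in the introduction. The first term in \eqref{eq:kappa} does not involve either alphabet. Since $F$ is concave and $F(0)=0$, the choice $\epsilon=1/2$ also compares gains at equal rates:
\begin{equation}\label{eq:equal}
I(X;C)\le 8\kappa(64\Lambda)\,F\big(I(Y;C)\big).
\end{equation}

The side information must be classical, as a standard example shows. Let $P_1,\dots,P_{d^2-1}$ be the non-identity Pauli operators in dimension $d=2^k$. Let $X=(j,s)$ be uniform, with $s=\pm1$, and give Bob the state $(\mathbb I+sP_j)/d$. These states are at most twice their average, which is the analogue of $\Lambda=2$. Teleportation and \cite{DW} give gain $\log2$ at rate $2\log d$. Without entanglement, the gain at any rate is at most the largest $I(X;U)$ over measurement outcomes $U$ \cite{HW15}. If $\omega_u$ is the measurement operator for $u$, normalised to trace one, bounding relative entropy by the $\chi^2$ divergence gives
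\[
I(X;U)\le\frac{\E\sum_j(\Tr\omega_UP_j)^2}{d^2-1}\le\frac1{d+1}.
\]
So no factor $K$ suffices, and the ratio of gains grows like $\sqrt{|\cX|}$. The same ensemble shows how much can be lost by measuring a quantum auxiliary.

\medskip
\begin{proof}[Converse]
We first extract a quantum auxiliary from an assisted code. Fano's inequality gives $H(X^n|MLT_C)=o(n)$. With $C_t=(L,T_C,X_{<t})$,
\begin{align*}
\log|\cM|&\ge I(X^n;M|LT_C)\\
&=\sum_{t=1}^nH(X_t|C_t)-o(n).
\end{align*}
For the helper's message,
\begin{align*}
\log|\cL|&\stackrel{(a)}\ge I(Y^n;LT_C)\\
&\stackrel{(b)}=\sum_{t=1}^nI(Y_t;LT_CY_{<t})
\stackrel{(c)}\ge\sum_{t=1}^nI(Y_t;C_t).
\end{align*}
Here $(a)$ holds because $L$ is classical and $I(Y^n;T_C)=0$. Step $(b)$ uses the independence of the letters. Step $(c)$ is data processing, since $X_{<t}$ can be generated from $Y_{<t}$.

Given $Y_t$, the system $C_t$ is independent of $X_t$. Hence, for a uniform index $\mathsf t$, the system $C=(\mathsf t,C_{\mathsf t})$ is a quantum auxiliary with
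\[
I(X;C)\ge S-o(1),\qquad I(Y;C)\le R_2+o(1).
\]
Since $F$ is continuous, \eqref{eq:single} implies $F(KR_2)\ge(1-\epsilon)S$. The coding statement then follows from \eqref{eq:WAK}.
\end{proof}

\begin{proof}[Direct Coding Theorem]
It remains to construct a classical auxiliary that proves \eqref{eq:single}. Call a source \emph{$\lambda$-contracting} if
\begin{equation}\label{eq:contract}
I(X;Z)\le\lambda I(Y;Z)
\end{equation}
for every finite classical auxiliary $Z$. By quantisation, \eqref{eq:contract} then holds for continuous $Z$ too. Call the source \emph{$\Gamma$-bounded} if $P_{X|Y}(x|y)\le\Gamma P_{X|Y}(x|y')$ for all $x,y,y'$. This property survives conditioning on a classical auxiliary, and it implies $f_u(x)\le\Gamma$.

\begin{theorem}\label{thm:lift}
If a finite classical source is $\Gamma$-bounded and $\lambda$-contracting, then every quantum auxiliary satisfies
\[
I(X;C)\le\kappa(\Gamma)\,\lambda\,I(Y;C).
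\]
\end{theorem}

We prove Theorem~\ref{thm:lift} below. The next lemma produces contraction by conditioning.

\begin{lemma}\label{lem:sat}
Let $A$ be a finite classical auxiliary, let $W$ be $X$ or $C$, and let $\mu\ge0$. Some finite classical auxiliary $V$ maximises $I(W;V|A)-\mu I(Y;V|A)$. For any maximiser, any values $a,v$ of positive probability, and any further classical auxiliary $Z$,
\begin{align}
I(W;V|a)&\ge\mu I(Y;V|a),\label{eq:sat1}\\
I(W;Z|a,v)&\le\mu I(Y;Z|a,v).\label{eq:sat2}
\end{align}
\end{lemma}

Indeed, given $A=a$, the objective is the mean of a continuous function of the posterior of $Y$. Carath\'eodory's theorem gives a finite maximiser. If \eqref{eq:sat1} failed, making $V$ constant on $\{A=a\}$ would increase the objective. If \eqref{eq:sat2} failed, appending $Z$ on $\{A=a,V=v\}$ would increase it.

\medskip
\noindent\textbf{Coding Strategy:}

Let $R=I(Y;C)$. We may assume $R>0$.

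\emph{Smoothing.} Put $\delta=\epsilon^2/16$. Let $\widetilde X$ equal $X$ with probability $1-\delta$, and otherwise be an independent sample from $p$. The source $(\widetilde X,Y)$ is $\Gamma$-bounded with $\Gamma=\Lambda/\delta$. Its function \eqref{eq:F}, denoted $\widetilde F$, is at most $F$. The state of $C$ given $\widetilde X=x$ is $(1-\delta)\sigma_x+\delta\rho$. Since $\delta\log(e/\delta)\le2\sqrt\delta$, Lemma~\ref{lem:seg}(a) below gives
\begin{equation}\label{eq:smooth}
I(\widetilde X;C)\ge(1-\epsilon/2)\,I(X;C).
\end{equation}

\emph{Bob's auxiliary.} Let $U$ attain $\widetilde F(KR)$, and let $\lambda\ge0$ be a supergradient of $\widetilde F$ at $KR$. Then $\lambda KR\le\widetilde F(KR)$, and $U$ maximises $I(\widetilde X;U)-\lambda I(Y;U)$. By \eqref{eq:sat2}, the smoothed source is $\lambda$-contracting given each value of $U$. We apply Theorem~\ref{thm:lift} to each conditional source and use $I(Y;C|U)\le R$:
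\begin{align*}
I(\widetilde X;C)&\le I(\widetilde X;U)+I(\widetilde X;C|U)\\
&\le\widetilde F(KR)+\kappa(\Gamma)\lambda R\\
&\le(1+\epsilon/2)\,F(KR).
\end{align*}
Together with \eqref{eq:smooth}, this proves \eqref{eq:single}.
\end{proof}

\noindent\textbf{Entropy Estimates:}

We prepare the proof of Theorem~\ref{thm:lift} with three lemmas. For $\gamma\ge0$ and a Hermitian $\Delta$ supported in the support of $\gamma$, let
\[
Q(\Delta|\gamma)=\int_0^\infty\Tr\big[\Delta(\gamma+s)^{-1}\Delta(\gamma+s)^{-1}\big]\,ds.
\]
We have $Q(a\Delta|b\gamma)=(a^2/b)Q(\Delta|\gamma)$, and $Q$ is jointly convex \cite{Lieb}. Hence
\begin{equation}\label{eq:sub}
Q\Big(\sum_i\Delta_i\Big|\sum_i\gamma_i\Big)\le\sum_iQ(\Delta_i|\gamma_i).
\end{equation}
In particular, $Q$ is nonincreasing in $\gamma$.

The Jensen--Shannon divergence of two states is
\[
J(\alpha,\beta)=\min_\tau\tfrac12\big[D(\alpha\|\tau)+D(\beta\|\tau)\big],
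\]
where the minimum over states is attained at $\tau=(\alpha+\beta)/2$. It is jointly convex and at most $\frac12D(\alpha\|\beta)$. We use the theorem of Virosztek and Sra that $\sqrt J$ is a metric on states \cite{Virosztek,Sra}.

Put $\gamma_t=(1-t)\beta+t\alpha$ and $g(t)=Q(\alpha-\beta|\gamma_t)$. Then $g$ is the second derivative of $\Tr\gamma_t\log\gamma_t$, so
\begin{align}
D(\gamma_s\|\beta)&=\int_0^s(s-t)g(t)\,dt,\label{eq:Dint}\\
J(\alpha,\beta)&=\tfrac12\int_0^1\min\{t,1-t\}g(t)\,dt.\label{eq:Jint}
\end{align}
In \eqref{eq:Dint}, and in parts (a) and (b) below, we assume that $D:=D(\alpha\|\beta)$ is finite.

\begin{lemma}\label{lem:seg}
The following inequalities hold.
\begin{itemize}
\item[(a)] $D(\gamma_{1-\delta}\|\beta)\ge(1-\delta\log(e/\delta))D$ for $0<\delta<1$.
\item[(b)] $D\le g(0)$, and $tg(t)\le4D/\log(1/t)$ for $0<t\le\frac12$.
\item[(c)] $g(\frac12)/16\le J(\alpha,\beta)\le g(\frac12)/4$.
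\item[(d)] If $\alpha\le\Gamma\beta$, then $D\le12\log(e\Gamma)J(\alpha,\beta)$.
\end{itemize}
\end{lemma}

\begin{proof}
The operator $\gamma_t/t$ decreases with $t$, and $\gamma_t/(1-t)$ increases. So $tg(t)$ is nondecreasing and $(1-t)g(t)$ is nonincreasing.

(a) Apply Chebyshev's integral inequality to the nonincreasing functions $(1-t)g(t)$ and $(1-\delta-t)_+/(1-t)$. Their integrals over $[0,1]$ are $D$ and $1-\delta\log(e/\delta)$.

(b) The first bound follows from $(1-t)g(t)\le g(0)$. For the second,
\[
D\ge tg(t)\int_t^1\frac{1-s}s\,ds=tg(t)\big(\log(1/t)-1+t\big),
\]
and the bracket is at least $\frac14\log(1/t)$ when $t\le\frac12$.

(c) Insert $\min\{t,1-t\}g(t)\le\frac12g(\frac12)$ into \eqref{eq:Jint} for the upper bound. For the lower bound, $\gamma_t\le2\gamma_{1/2}$ gives $g(t)\ge\frac12g(\frac12)$.

(d) For $t\le\frac12$, put $c_t=2(1+t(\Gamma-1))/(\Gamma+1)$. Then
\[
\gamma_t-c_t\gamma_{1/2}=\frac{1-2t}{\Gamma+1}(\Gamma\beta-\alpha)\ge0,
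\]
so $g(t)\le g(\frac12)/c_t$. Direct integration gives $\int_0^{1/2}dt/c_t\le\frac12\log(e\Gamma)$. For $t\ge\frac12$ we have $(1-t)g(t)\le\frac12g(\frac12)$. Hence $D\le\frac34\log(e\Gamma)g(\frac12)$, and (c) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:ends}
(a) Suppose that $D(\sigma_y\|\omega)\le d$ for all $y$ and some state $\omega$. Then $I(Z;C)\le8d\,I(Z;Y)$ for every classical auxiliary $Z$.

(b) A $\lambda$-contracting source has $I(X;Y)\le\lambda\nu$.
\end{lemma}

\begin{proof}
(a) Let $r$ be a distribution on $\cY$, and let $\xi$ be a real function with $\sum_yr_y\xi_y=0$. Write
\begin{align*}
\sum_yr_y\xi_y\sigma_y&=\sum_{y,y'}r_yr_{y'}\frac{\xi_y-\xi_{y'}}2(\sigma_y-\sigma_{y'}),\\
\sum_yr_y\sigma_y&=\sum_{y,y'}r_yr_{y'}\frac{\sigma_y+\sigma_{y'}}2.
\end{align*}
Since $J(\sigma_y,\sigma_{y'})\le d$, inequality \eqref{eq:sub} and Lemma~\ref{lem:seg}(c) give
\[
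Q\Big(\sum_yr_y\xi_y\sigma_y\Big|\sum_yr_y\sigma_y\Big)\le8d\sum_yr_y\xi_y^2.
\]
For a distribution $q$, take $r=(1-t)P_Y+tq$ and $\xi=(q-P_Y)/r$. Integrating as in \eqref{eq:Dint} yields $D(\sum_yq_y\sigma_y\|\rho)\le8d\,D(q\|P_Y)$. Now average over the posteriors $q=P_{Y|Z}$.

(b) The choice $Z=Y$ gives $I(X;Y)\le\lambda\log|\cY|$. Next fix $x$ with $v_x:=\operatorname{Var}f_Y(x)>0$, and put $\xi=(f_Y(x)-1)/\sqrt{v_x}$. Let $Z=\pm1$ have conditional mean $s\xi$ given $Y$. Since $\E[\xi|X=x]=\sqrt{v_x}$, as $s\to0$ we have
\[
I(Y;Z)=\tfrac12s^2+o(s^2),\quad I(X;Z)\ge\tfrac12s^2p(x)v_x-o(s^2).
\]
Thus $p(x)v_x\le\lambda$, and $I(X;Y)\le\sum_xp(x)v_x\le\lambda|\cX|$.
\end{proof}

The next lemma is the core of the logarithmic bound.

\begin{lemma}\label{lem:chain}
Suppose that the source is $\lambda$-contracting, and that $I(Z;C)\le\theta I(Z;Y)$ for some $\theta>0$ and every classical auxiliary $Z$. Then for every integer $k\ge0$,
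\[
\E J(\sigma_X,\rho)\le4k\lambda I(Y;C)+2^{-k}\theta I(X;Y).
\]
\end{lemma}

\begin{proof}
Put $\theta_i=2^{-i}\theta$ and $R=I(Y;C)$, and let $U_0$ be constant. For $1\le i\le k$, set $U_i=(U_{i-1},V_i)$, where $V_i$ is given by Lemma~\ref{lem:sat} with $A=U_{i-1}$, $W=C$ and $\mu=\theta_i$. For $0\le i\le k$ and every classical auxiliary $Z$,
\begin{equation}\label{eq:eff}
I(Z;C|U_i)\le\theta_iI(Z;Y|U_i).
\end{equation}
By \eqref{eq:sat1} and the chain rule,
\begin{equation}\label{eq:budget}
\sum_{i=1}^k\theta_iI(Y;U_i)\le\sum_{1\le j\le i\le k}2^{j-i}I(V_j;C|U_{j-1})\le2R.
\end{equation}

Define
\begin{align*}
b_i^2&=\E J(\sigma_{X,U_i},\sigma_{U_i}),\\
\tau_{x,u}&=\E[\sigma_{U_{i+1}}|X=x,U_i=u].
\end{align*}
The state $\sigma_{x,u}$ is the same conditional average of $\sigma_{x,U_{i+1}}$. Joint convexity therefore gives $\E J(\sigma_{X,U_i},\tau_{X,U_i})\le b_{i+1}^2$. The triangle inequalities for $\sqrt J$ and for the $L^2$ norm give
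\begin{equation}\label{eq:tri}
b_i\le b_{i+1}+\sqrt{\E J(\tau_{X,U_i},\sigma_{U_i})}.
\end{equation}

Draw $X'$ from $P_{X|U_{i+1}}$, independently of everything else given $U_{i+1}$. It is a classical auxiliary, and $(X',U_{i+1})$ has the law of $(X,U_{i+1})$. The state of $C$ given $X'=x$ and $U_i=u$ is exactly $\tau_{x,u}$. Therefore
\begin{align*}
2\E J(\tau_{X,U_i},\sigma_{U_i})&\le I(X';C|U_i)\\
&\stackrel{(a)}\le\theta_iI(X';Y|U_i)\\
&\stackrel{(b)}\le\theta_iI(X;U_{i+1}|U_i)\\
&\stackrel{(c)}\le\theta_i\lambda I(Y;U_{i+1}).
\end{align*}
Here $(a)$ is \eqref{eq:eff} and $(b)$ is data processing. Step $(c)$ uses $I(X;U_{i+1}|U_i)\le I(X;U_{i+1})$ and \eqref{eq:contract}.

Finally, $X$ has the same joint law with $(Y,U_k,C)$ as an auxiliary drawn from $P_{X|Y}$. So \eqref{eq:eff} gives $2b_k^2\le\theta_kI(X;Y)$. Sum \eqref{eq:tri} over $i$, and apply the Cauchy--Schwarz inequality and \eqref{eq:budget}:
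\[
b_0\le\sqrt{2k\lambda R}+\sqrt{\theta_kI(X;Y)/2}.
\]
Squaring proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}, logarithmic bound]
Let $R=I(Y;C)>0$. With $\theta=1$, Lemma~\ref{lem:chain} would need $k$ to grow as $R\to0$. To avoid this, we group the letters $y$ by the size of $D(\sigma_y\|\rho)$.

\emph{Grouping.} Let $A$ be the least integer $a\ge0$ with
\[
D(\sigma_Y\|\rho)\le d_a:=2^{a+1}R,
\]
and put $\pi_a=\Pr\{A=a\}$. Since $\E D(\sigma_Y\|\rho)=R$,
\begin{equation}\label{eq:groups}
\pi_a\le2^{-a},\qquad\E d_A\le4R.
\end{equation}
Take $V$ from Lemma~\ref{lem:sat} with $W=X$ and $\mu=2\lambda$, and set $U=(A,V)$. For $\pi_a>0$, write
\[
h_a=\E\big[D(P_{X|U}\|p)\,\big|\,A=a\big],\qquad I_a=I(Y;V|a).
\]
By \eqref{eq:sat1}, $h_a\ge I(X;V|a)\ge2\lambda I_a$. Apply \eqref{eq:contract} to the auxiliary that equals $V$ on $\{A=a\}$ and is an erasure symbol elsewhere. This gives $h_a\le\lambda(\log(e/\pi_a)+I_a)$. Combining the two bounds,
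\begin{equation}\label{eq:ha}
h_a\le2\lambda\log(e/\pi_a).
\end{equation}

\emph{Within the groups.} Given $U=(a,v)$, the source is $2\lambda$-contracting. By Lemma~\ref{lem:ends}, we may apply Lemma~\ref{lem:chain} to it with $\theta=8d_a$, and its mutual information is at most $2\lambda\nu$. Take $k=\lceil\log_2\nu\rceil$, average over $U$, and use \eqref{eq:groups}:
\begin{equation}\label{eq:within}
\E J(\sigma_{X,U},\sigma_U)\le(8k+64)\lambda R\le72\log(e\nu)\lambda R.
\end{equation}

\emph{Between the groups.} Fix $x$, abbreviate $f=f_U(x)$, and put $\tau_x=\E[\sigma_U|X=x]=\E[f\sigma_U]$. Then
\[
\tau_x-\rho=\E[(f-1)(\sigma_U-\rho)].
\]
Define
\[
t_a=\min\{\tfrac12,\Gamma\sqrt{\pi_a}\},\qquad\zeta_U=\sigma_U+(1/t_A-1)\rho.
\]
We have $\E(1+f)=2$, $1+f\le2\Gamma$, and $1/t_a-1\le1+1/(\Gamma\sqrt{\pi_a})$. With \eqref{eq:groups}, these give
\[
\E[(1+f)\zeta_U]\le\tau_x+\Big(3+2\sum_a\sqrt{\pi_a}\Big)\rho\le10(\tau_x+\rho).
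\]
Consequently,
\begin{align*}
J(\tau_x,\rho)&\stackrel{(a)}\le5\,Q\big(\tau_x-\rho\,\big|\,\E[(1+f)\zeta_U]\big)\\
&\stackrel{(b)}\le5\,\E\Big[\frac{(f-1)^2}{1+f}\,Q(\sigma_U-\rho|\zeta_U)\Big]\\
&\stackrel{(c)}\le20\,\E\Big[\frac{(f-1)^2}{1+f}\cdot\frac{d_A}{\log(1/t_A)}\Big].
\end{align*}
Step $(a)$ uses Lemma~\ref{lem:seg}(c) and the monotonicity of $Q$, and $(b)$ is \eqref{eq:sub}. In $(c)$, the factor $Q(\sigma_U-\rho|\zeta_U)$ is $t_Ag(t_A)$ for the pair $(\sigma_U,\rho)$. We bound it by Lemma~\ref{lem:seg}(b), using $D(\sigma_U\|\rho)\le d_A$, which holds by convexity.

Taylor's theorem gives
\begin{equation}\label{eq:taylor}
(f-1)^2\le2\max\{1,f\}\,(f\log f-f+1).
\end{equation}
Also, $\log(1/t_a)\ge\log2$ and
\[
\log(e/\pi_a)\le1+2\log\Gamma+2\log(1/t_a),
\]
so $\log(e/\pi_a)\le4\log(e\Gamma)\log(1/t_a)$. Average over $x$, and use \eqref{eq:taylor}, \eqref{eq:ha} and \eqref{eq:groups}:
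\begin{align}
\E J(\tau_X,\rho)&\le40\sum_a\frac{\pi_ad_ah_a}{\log(1/t_a)}\nonumber\\
&\le1280\log(e\Gamma)\lambda R.\label{eq:between}
\end{align}

\emph{Combining the bounds.} As in \eqref{eq:tri}, the square root of $\E J(\sigma_X,\rho)$ is at most the sum of the square roots of \eqref{eq:within} and \eqref{eq:between}. Since $(\sqrt{72}+\sqrt{1280})^2<2000$,
\[
\E J(\sigma_X,\rho)\le2000\log(e\Gamma\nu)\lambda R.
\]
We have $\sigma_x=\E[f_Y(x)\sigma_Y]\le\Gamma\rho$. Lemma~\ref{lem:seg}(d) now gives the second term in \eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}, alphabet-free bound]
Again let $R=I(Y;C)$. Let $\langle\cdot,\cdot\rangle_\rho$ be the real inner product on Hermitian operators with $\|\Delta\|_\rho^2=Q(\Delta|\rho)$. By Lemma~\ref{lem:seg}(b),
\[
I(X;C)\le T:=\E\|\sigma_X-\rho\|_\rho^2.
\]
Define vectors $\phi(y),\psi(y)\in\mathbb R^{\cX}$ by
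\begin{align*}
\phi_x(y)&=\sqrt{p(x)}\,(f_y(x)-1),\\
\psi_x(y)&=\sqrt{p(x)}\,\langle\sigma_y-\rho,\sigma_x-\rho\rangle_\rho.
\end{align*}
Both have mean zero, and $T=\E[\phi(Y)\cdot\psi(Y)]$. Let $w$ be the supremum of $\E[G\cdot\psi(Y)]$ over all couplings of $Y$ with a standard Gaussian vector $G\in\mathbb R^{\cX}$.

\emph{The rate bounds $w$.} Couple independent uniform signs $s_1,s_2,\dots$ with $Y$ in any way, and put $\Delta_j=\E[s_j\sigma_Y]$. Given $s_j$, the state of $C$ is $\rho+s_j\Delta_j$. By \eqref{eq:Dint} and the convexity of $Q$, we have $I(s_j;C)\ge\frac12\|\Delta_j\|_\rho^2$. Independence of the signs and data processing give $\sum_jI(s_j;C)\le R$. Hence
\begin{equation}\label{eq:signs}
\sum_j\|\Delta_j\|_\rho^2\le2R.
\end{equation}

Now fix a coupling of $Y$ and $G$. Couple each $G_x$ by quantiles with a normalised sum $G_x^{(N)}=N^{-1/2}\sum_{j\le N}s_{xj}$ of uniform signs, using independent signs for different $x$. The Cauchy--Schwarz inequality and \eqref{eq:signs} give $\sum_x\|\E[G_x^{(N)}\sigma_Y]\|_\rho^2\le2R$. Since $G_x^{(N)}\to G_x$ in $L^1$, the same bound holds for $G$. As
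\[
\E[G\cdot\psi(Y)]=\sum_x\sqrt{p(x)}\,\langle\E[G_x\sigma_Y],\sigma_x-\rho\rangle_\rho,
\]
we conclude that
\begin{equation}\label{eq:width}
w\le\sqrt{2RT}.
\end{equation}

\emph{The area identity.} From now on, $G$ is independent of $Y$. Put $Z_t=t\psi(Y)+G$ and
\[
m(t)=\E\big|\psi(Y)-\E[\psi(Y)|Z_t]\big|^2.
\]
For a function $c:\cY\to\mathbb R$, define
\[
\Phi(t)=\max_y\Big\{G\cdot\psi(y)-c(y)-\tfrac t2|\psi(y)-\psi(Y)|^2\Big\}.
\]
A maximiser $\hat y_t$ also maximises $Z_t\cdot\psi(y)-c(y)-\frac t2|\psi(y)|^2$. With a fixed rule for ties, it is a function of $Z_t$. The function $\Phi$ is piecewise linear with slope $-\frac12|\psi(\hat y_t)-\psi(Y)|^2$, whose mean is at most $-\frac12m(t)$. The choice $y=Y$ shows that $\E\Phi(t)\ge-\E c(Y)$ for all $t$. Therefore
\[
\tfrac12\int_0^\infty m(t)\,dt\le\E\max_y\{G\cdot\psi(y)-c(y)\}+\E c(Y).
\]
By Kantorovich duality \cite[Theorem 5.10]{Villani}, the infimum of the right side over $c$ is $w$. Thus $\int_0^\infty m(t)\,dt\le2w$.

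The I-MMSE formula \cite{GSV} states that $I(Y;Z_t)=\int_0^tu\,m(u)\,du$. It follows that $\int_0^\infty t^{-2}I(Y;Z_t)\,dt=\int_0^\infty m(t)\,dt$. Since $I(Y;Z_t)$ is nondecreasing and $m$ is nonincreasing,
\begin{equation}\label{eq:sums}
\sum_{i\in\mathbb Z}2^{-i}I(Y;Z_{2^i})\le4w,\quad\sum_{i\in\mathbb Z}2^im(2^{i-1})\le8w.
\end{equation}

\emph{Chaining.} Let $B$ be a standard Brownian motion in $\mathbb R^{\cX}$, independent of the source. Let $\phi^{(i)}$ and $\psi^{(i)}$ be the conditional means of $\phi(Y)$ and $\psi(Y)$ given the path $(s\psi(Y)+B_s)_{s\le4^i}$. The endpoint of this path is sufficient for $Y$ and is equivalent to $Z_{2^i}$. By \eqref{eq:taylor} and \eqref{eq:contract},
\[
\E|\phi^{(i)}|^2\le2\Gamma I(X;Z_{2^i})\le2\Gamma\lambda I(Y;Z_{2^i}).
\]
The martingale $\psi^{(i)}$ tends in $L^2$ to $0$ as $i\to-\infty$, and to $\psi(Y)$ as $i\to\infty$. Its increments satisfy $\E|\psi^{(i)}-\psi^{(i-1)}|^2\le m(2^{i-1})$. Hence
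\begin{align*}
T&=\sum_{i\in\mathbb Z}\E\big[\phi^{(i)}\cdot(\psi^{(i)}-\psi^{(i-1)})\big]\\
&\le\sqrt{2\Gamma\lambda}\,\sum_{i\in\mathbb Z}\sqrt{I(Y;Z_{2^i})\,m(2^{i-1})}\\
&\le8w\sqrt{\Gamma\lambda},
\end{align*}
where the last step uses the Cauchy--Schwarz inequality and \eqref{eq:sums}. With \eqref{eq:width}, this gives $T\le128\Gamma\lambda R$, the first term in \eqref{eq:kappa}.
\end{proof}

\section{Conclusion and Discussion}\label{sec:end}

For a helper with finite classical data, we have shown that entanglement can be traded for a bounded increase in the helper's rate, at the price of a fixed small fraction of the gain. The increase is polylogarithmic in $1/p_{\min}$, and it is constant when the likelihood ratio is bounded. The assisted region, whose formula ranges over quantum systems of every dimension, thus lies between two regions computed from the classical function $F$. A helper with quantum data obeys no such bound.

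We have not proved that the assisted and classical regions coincide, and we know of no classical source for which they differ. An intermediate question is whether the factor in \eqref{eq:equal} can be replaced by a universal constant. Our proof loses one logarithm in passing from $J$ to the relative entropy, and another in counting the scales in Lemma~\ref{lem:chain} and joining the groups. The Gaussian argument avoids both losses but pays a factor $\Gamma$.

\end{document}
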